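\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}

\title{\bf Network Monitoring with Heterogeneous Criticality Levels:\\ A $1/(2e)$-Equilibrium in Polynomial Time, and NP-Hardness Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum game of Milo\v{s}evi\'c, Dahan, Amin, and Sandberg, in which an operator positions a limited number of sensors and an attacker targets one network component. An undetected attack costs the operator the criticality of that component, a number in $(0,1]$. Their $\epsilon$-Nash equilibrium for the general game requires solving two NP-hard problems, and its $\epsilon$ can approach $1$. Multiplicative weights methods reach any $\epsilon>1/e$. We first give a deterministic polynomial-time algorithm that achieves $\epsilon=1/(2e)$ for every network, budget, and choice of criticality levels. Its monitoring strategy has worst-case loss at most $e^{L^*-1}$, where $L^*$ is the value of the game. Next, we refine the guarantee when a minimum set cover is supplied, and when the players have different tolerances. Finally, we show that, unless $\mathrm P=\mathrm{NP}$, neither $1/(2e)$ nor $e^{L^*-1}$ can be lowered by a positive constant in polynomial time.
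\end{abstract}

\section{Introduction}

The operator of a large water, gas, or power network can usually watch only part of it at a time. An adversary will avoid any fixed sensor placement, so the operator has to randomize, and should give priority to the components whose loss matters most. This raises the question of how well such a randomized plan can be chosen with a reasonable amount of computation.

Milo\v{s}evi\'c, Dahan, Amin, and Sandberg~\cite{MDAS19} modeled this problem as a zero-sum game with criticality levels in $(0,1]$. They found a Nash equilibrium (NE) when the monitoring sets are disjoint or there is one sensor. For the general game, their main result~\cite[Theorem~2]{MDAS19} builds an $\epsilon$-NE from a minimum set cover and a maximum set packing, following~\cite{DSA22}. Both objects are NP-hard to find. Moreover, $\epsilon$ can approach $1$ when the criticality levels are far apart. The later work~\cite{MDAS23} obtains better instance-dependent bounds from two mixed-integer programs.

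Other work relies on best responses. Exact equilibrium computation in security games is closely tied to the defender's best response problem~\cite{Xu16}, which here is maximum coverage. Krause, Roper, and Golovin~\cite{KRG11} combined multiplicative weights with greedy responses. Bahamondes and Dahan~\cite{BD24} extended this approach to several attacks and imperfect sensors, and the ratio $1-1/e$ also appears in randomized maximin influence problems~\cite{BDGG20}. In the present game, a greedy response has additive error at most $1/e$. For any $\delta>0$, the method of~\cite{KRG11} therefore yields a $(1/e+\delta)$-NE and a worst-case loss of at most $1/e+(1-1/e)L^*+\delta$, where $L^*$ is the value of the game. To our knowledge, these are the best polynomial-time guarantees available for all instances.

We make three contributions. Firstly, we compute a $1/(2e)$-NE of every instance in deterministic polynomial time (Theorem~\ref{thm:main}), which halves the error above. The monitoring strategy has worst-case loss at most $e^{L^*-1}$, which is below $1/e+(1-1/e)L^*$ whenever $0<L^*<1$. The key step is a rounding scheme that, in the difficult instances, monitors one component with certainty without weakening this loss bound.

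Secondly, we give two refinements. If a minimum set cover is supplied, we obtain a bound on the duality gap that is never worse than that of~\cite{MDAS19} (Proposition~\ref{prop:cover}). We also show that the operator and the attacker can be held to any fixed positive regrets with sum above $1/e$, provided that the operator's exceeds $1/e^2$ (Theorem~\ref{thm:tradeoff}).

Thirdly, we prove that these bounds cannot be lowered by a constant unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). Hardness below $1/(2e)$ by itself follows quickly from Feige's theorem on maximum coverage~\cite{Feige98}. Our reduction also supplies an optimal cover and packing, and realizes all rational values of the three ratios on which the bound of~\cite{MDAS19} depends.

Section~\ref{sec:game} describes the game. Section~\ref{sec:approx} constructs the $1/(2e)$-NE, and Section~\ref{sec:refine} contains the refinements. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

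\section{Game Description}\label{sec:game}

We use the model of~\cite{MDAS19}, but denote components by $c$ and reserve $e$ for Euler's number. There is a set $\E$ of $m$ components and a set $\V$ of $n$ nodes. A sensor at node $v$ monitors a nonempty set $E_v\subseteq\E$. We write $E_V=\bigcup_{v\in V}E_v$ and $N_c=\{v: c\in E_v\}$, and assume that every $N_c$ is nonempty. For a vector $\rho$ and an index set $S$, we write $\rho(S)=\sum_{i\in S}\rho_i$.

Component $c$ has criticality $w_c\in(0,1]$. We normalize $w_{\max}=\max_c w_c$ to $1$ and put $w_{\min}=\min_c w_c$. Without this normalization, the bounds of Theorem~\ref{thm:main} read $w_{\max}/(2e)$ and $w_{\max}e^{L^*/w_{\max}-1}\le e^{L^*-1}$.

In the game $\Gamma$, the operator (P1) chooses a placement $V\subseteq\V$ with $|V|\le b$, where $1\le b\le n$. The attacker (P2) chooses a component $c$. The loss, which P1 minimizes and P2 maximizes, is $w_c$ if $c\notin E_V$ and $0$ otherwise. For mixed strategies $\sigma_1,\sigma_2$, let $L(\sigma_1,\sigma_2)$ be the expected loss. We identify a pure action with the distribution concentrated on it. The worst-case loss of $\sigma_1$ is $\bar L(\sigma_1)=\max_c L(\sigma_1,c)$, and the value of the game is $L^*=\min_{\sigma_1}\bar L(\sigma_1)$.

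The players' regrets in a profile $(\sigma_1,\sigma_2)$ are
\[
R_1=L(\sigma_1,\sigma_2)-\min_{|V|\le b}L(V,\sigma_2),\qquad R_2=\bar L(\sigma_1)-L(\sigma_1,\sigma_2).
\]
As in~\cite{MDAS19}, the profile is an $\epsilon$-NE if $R_1\le\epsilon$ and $R_2\le\epsilon$. We call $R_1+R_2$ its duality gap. Every profile satisfies
\begin{equation}\label{eq:interval}
L(\sigma_1,\sigma_2)-R_1\le L^*\le L(\sigma_1,\sigma_2)+R_2 .
\end{equation}

A set cover is a set of nodes $V$ with $E_V=\E$. A set packing is a set of components that meets each $E_v$ at most once. Let $n^*$ be the minimum size of a set cover and $m^*$ the maximum size of a set packing. For $b<n^*$, Theorem~2 of~\cite{MDAS19} gives an $\epsilon$-NE with
\begin{equation}\label{eq:old}
\epsilon=1-\frac b{n^*}-z,\qquad\text{where } z=w_{\min}\max\Big\{0,\,1-\frac b{m^*}\Big\}.
\end{equation}
Its proof bounds the duality gap by the same quantity.

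All algorithms below are deterministic. The input consists of the monitoring sets, rational criticality levels, and $b$. A strategy is output as a list of actions with rational probabilities. For bounded $b$, the payoff matrix has polynomial size, so linear programming finds an exact NE in polynomial time.

\section{Approximate Equilibrium Strategies}\label{sec:approx}

We first collect three tools. We then construct the monitoring strategy and prove the main theorem.

\subsection{Preliminaries}

Our starting point is the usual linear relaxation of coverage (see, e.g.,~\cite{AS04}):
\begin{equation}\label{eq:lp}
\zeta=\min_{\rho\ge0,\ \rho(\V)=b}\ \max_{c\in\E}\ w_c\big(1-\rho(N_c)\big),\qquad \lambda=\max\{0,\zeta\}.
\end{equation}
The uniform vector shows that $\lambda<1$. In this section, $\rho$ denotes an optimal solution of~\eqref{eq:lp}. It satisfies
\begin{equation}\label{eq:demand}
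\rho(N_c)\ge1-\lambda/w_c\qquad\text{for all }c\in\E.
\end{equation}

\begin{lemma}\label{lem:dual}
One can compute in polynomial time an attack strategy $q$ with $L(V,q)\ge\lambda$ for every placement $V$. In particular, $\lambda\le L^*$.
\end{lemma}
\begin{proof}
An optimal dual solution of~\eqref{eq:lp} is a distribution $q$ on $\E$ such that $\sum_c q_cw_c(1-\rho'(N_c))\ge\zeta$ for all $\rho'\ge0$ with $\rho'(\V)=b$. By monotonicity, this also holds when $\rho'(\V)\le b$. Take $\rho'$ to be the indicator vector of $V$. Since $L(V,c)\ge w_c(1-|V\cap N_c|)$, we get $L(V,q)\ge\zeta$. Clearly $L(V,q)\ge0$ as well.
\end{proof}

We will position the sensors independently of each other. The resulting strategy can have exponentially large support. The next lemma removes this difficulty by the method of Koller and Megiddo~\cite{KM94}.

\begin{lemma}\label{lem:support}
Given rational distributions $p_1,\dots,p_b$ on $\V$, one can compute in polynomial time a strategy $\sigma_1$, supported on at most $m+1$ placements, such that
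\[
L(\sigma_1,c)=w_c\prod_{j=1}^b\big(1-p_j(N_c)\big)\qquad\text{for all }c\in\E.
\]
\end{lemma}
\begin{proof}
For $i=0,\dots,b$, we construct a distribution on at most $m+1$ sets of size at most $i$ that leaves each $c$ unmonitored with probability $\prod_{j\le i}(1-p_j(N_c))$. For $i=0$, use the empty set. Given the distribution for $i-1$, add a node drawn independently from $p_i$. This gives the required probabilities using at most $n(m+1)$ sets.

The requirements, together with normalization, are $m+1$ linear equations in the nonnegative weights of these sets. Compute a basic feasible solution, which has at most $m+1$ nonzero entries. The coefficients are $0$ or $1$ and the right-hand sides have polynomial encoding length, so every step takes polynomial time.
\end{proof}

We call a component an \emph{anchor} of $\sigma_1$ if $\sigma_1$ monitors it with probability one. An anchor allows us to move regret from P1 to P2. Mixing strategies to balance regrets is a familiar device for bimatrix games~\cite{TS08,BBM10}, and we need the following version.

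\begin{lemma}\label{lem:balance}
If $\sigma_1$ has an anchor, one can compute in polynomial time a strategy $\sigma_2$ such that $(\sigma_1,\sigma_2)$ is an $\epsilon$-NE with $\epsilon=(2\bar L(\sigma_1)-\lambda)/4$.
\end{lemma}
\begin{proof}
Let $U=\bar L(\sigma_1)$. By Lemma~\ref{lem:dual}, $\lambda\le L(\sigma_1,q)\le U$. If $U=0$, any $\sigma_2$ gives a NE. Otherwise, let $c^0$ be an anchor, let $c^+$ be a component with $L(\sigma_1,c^+)=U$, and put
\[
\theta=\frac U{2U-\lambda},\qquad s=\theta\,\frac{U-L(\sigma_1,q)}U .
\]
Then $0\le s\le\theta(U-\lambda)/U=1-\theta$. Let $\sigma_2$ play $q$, $c^+$, and $c^0$ with probabilities $\theta$, $s$, and $1-\theta-s$, respectively. We obtain
\[
L(\sigma_1,\sigma_2)=\theta L(\sigma_1,q)+sU=\theta U ,
\]
so $R_2=(1-\theta)U=\theta(U-\lambda)$. Every placement satisfies $L(V,\sigma_2)\ge\theta\lambda$, so $R_1\le\theta(U-\lambda)$. Finally, the inequality of arithmetic and geometric means gives
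\[
\theta(U-\lambda)=\frac{U(U-\lambda)}{U+(U-\lambda)}\le\frac{2U-\lambda}4. \qedhere
\]
\end{proof}

\subsection{Anchored Monitoring Strategies}

Drawing all $b$ sensors from $\rho/b$ need not produce an anchor. Reserving one sensor for an anchor and drawing the others from $\rho/b$ costs too much, because $(1-1/b)^{b-1}>1/e$. We instead let the anchoring sensor take over a part of $\rho$.

Define $p_1,\dots,p_b$ as follows.
\begin{itemize}
\item[(A)] If $b=1$ or $\lambda>1/3$, let $p_j=\rho/b$ for all $j$.
\item[(B)] If $b\ge2$ and $\lambda\le1/3$, put $\mu=1-\lambda$ and choose $c^0$ with $w_{c^0}=1$. By~\eqref{eq:demand}, $\rho(N_{c^0})\ge\mu$. Let $\alpha$ equal $\mu\rho/\rho(N_{c^0})$ on $N_{c^0}$ and zero elsewhere, and let $\beta=\rho-\alpha\ge0$. Set
\[
p_1=\frac\alpha\mu,\qquad p_2=\dots=p_b=\frac\beta{b-\mu}.
\]
\end{itemize}
Let $\hat\sigma_1$ be the strategy that Lemma~\ref{lem:support} computes from these distributions. In case (B) we have $p_1(N_{c^0})=1$, so $c^0$ is an anchor of $\hat\sigma_1$.

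\begin{lemma}\label{lem:round}
In both cases, $\bar L(\hat\sigma_1)\le e^{\lambda-1}$.
\end{lemma}
\begin{proof}
Fix a component $c$ and write $w=w_c$. If $w\le\lambda$, then $L(\hat\sigma_1,c)\le\lambda\le e^{\lambda-1}$. Assume from now on that $w>\lambda$.

In case (A), \eqref{eq:demand} gives $L(\hat\sigma_1,c)\le we^{-\rho(N_c)}\le we^{\lambda/w-1}$. The last expression increases with $w$ for $w>\lambda$, so it is at most $e^{\lambda-1}$.

In case (B), let $d=1-\lambda/w\in(0,\mu]$. By~\eqref{eq:demand}, we can write $d=s+t$ with $0\le s\le\alpha(N_c)$ and $0\le t\le\beta(N_c)$. Then
\begin{equation}\label{eq:two}
L(\hat\sigma_1,c)\le w\Big(1-\frac s\mu\Big)\Big(1-\frac t{b-\mu}\Big)^{b-1}.
\end{equation}
Since $1/\mu\ge1+\lambda$, we have $1-s/\mu\le e^{-(1+\lambda)s}$. For the last factor we use $1-a\le\exp(-2a/(2-a))$ for $a\in[0,1]$, which follows from $\sum_{j\ge1}a^j/j\ge\sum_{j\ge1}a^j/2^{j-1}$. That factor is thus at most $e^{-T}$, where
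\[
T=\frac{Bt}{B+2\lambda-t},\qquad B=2(b-1)\ge2 .
\]
We claim that $T\ge t-\lambda(\mu-t)$. Note that $t\le\mu\le1$. If $t\ge2\lambda$, then $T\ge t$ and the claim holds. If $t<2\lambda$, then
\[
t-T=\frac{t(2\lambda-t)}{B+2\lambda-t}\le\lambda(2\lambda-t)\stackrel{(*)}{\le}\lambda(\mu-t),
\]
where $(*)$ uses $\lambda\le1/3$. This proves the claim, and so
\[
(1+\lambda)s+T\ge(1+\lambda)d-\lambda\mu=\mu-\lambda(1+\lambda)\Big(\frac1w-1\Big).
\]
Substituting in~\eqref{eq:two}, we obtain
\[
L(\hat\sigma_1,c)\le e^{-\mu-\phi(1/w)},\qquad\text{where }\phi(\xi)=\ln\xi-\lambda(1+\lambda)(\xi-1).
\]
It remains to check that $\phi(1/w)\ge0$. This is immediate if $\lambda=0$. Otherwise, $1/w\in[1,1/\lambda]$, the function $\phi$ is concave, $\phi(1)=0$, and
\[
\phi(1/\lambda)=\ln(1/\lambda)-(1-\lambda^2)\ge\ln3-1>0. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every instance of $\Gamma$, one can compute in polynomial time a $\frac1{2e}$-NE $(\hat\sigma_1,\hat\sigma_2)$ in which $\hat\sigma_1$ uses at most $m+1$ placements and
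\[
\bar L(\hat\sigma_1)\le e^{\lambda-1}\le e^{L^*-1}.
\]
\end{theorem}
\begin{proof}
The claims about $\hat\sigma_1$ follow from Lemmas~\ref{lem:dual}, \ref{lem:support}, and~\ref{lem:round}. We choose $\hat\sigma_2$ according to three cases.

If $b=1$, then $L(\hat\sigma_1,c)=w_c(1-\rho(N_c))\le\lambda$ for every $c$. Hence $\hat\sigma_2=q$ gives an exact NE.

If $b\ge2$ and $\lambda>1/3$, we again take $\hat\sigma_2=q$. Since $e^{\lambda-1}-\lambda$ decreases on $[0,1]$, the duality gap is at most
\[
e^{\lambda-1}-\lambda\le e^{-2/3}-\tfrac13<0.181<\tfrac1{2e}.
\]

If $b\ge2$ and $\lambda\le1/3$, then $\hat\sigma_1$ has an anchor. Lemma~\ref{lem:balance} gives a strategy $\hat\sigma_2$ for which both regrets are at most $(2e^{\lambda-1}-\lambda)/4$. This function of $\lambda$ is convex, equals $1/(2e)$ at $0$, and is less than $0.174$ at $1/3$. It is therefore at most $1/(2e)$ on $[0,1/3]$.
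\end{proof}

The bound $1/(2e)\approx0.184$ does not depend on the spread of the criticality levels. By comparison, consider $n$ disjoint singleton monitoring sets and $b=1$. Give one component criticality $1$ and the others criticality $1/n$. In the profile of~\cite[Theorem~2]{MDAS19}, both players randomize uniformly, and P2's regret tends to $1$ as $n$ grows.

Note also that $\hat\sigma_2$ may target the anchor, where an attack is always detected. The definition of an $\epsilon$-NE permits this, since it constrains only expected regret. Theorem~\ref{thm:tradeoff} below determines the cost of requiring P2 to play almost a best response.

\section{Refining the Guarantee}\label{sec:refine}

\subsection{Using a Minimum Set Cover}

The bound~\eqref{eq:old} can be smaller than $1/(2e)$, for instance when $b$ is close to $n^*$. Given the set cover that it requires, we can always match it.

\begin{proposition}\label{prop:cover}
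Suppose that $b<n^*$ and that a minimum set cover is supplied. Let $z$ be as in~\eqref{eq:old}, and let $u=\min\{1-b/n^*,\,e^{z-1}\}$. One can compute in polynomial time:
\begin{itemize}
\item[(i)] a profile with duality gap at most $u-z$;
\item[(ii)] an $\epsilon$-NE with $\epsilon=\frac12\min\big\{\frac{n^*-b}{n^*-1},\frac1e\big\}$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) The sets $N_c$ of the components of a set packing are disjoint. Summing~\eqref{eq:demand} over a maximum set packing therefore gives $b\ge m^*(1-\lambda/w_{\min})$, and so $\lambda\ge z$.

As in~\cite{DSA22,MDAS19}, arrange the cover in a cycle and choose $b$ consecutive nodes uniformly at random. The worst-case loss is at most $1-b/n^*$. Pair $q$ with whichever of this strategy and $\hat\sigma_1$ has the smaller worst-case loss. The duality gap is at most $\min\{1-b/n^*,e^{\lambda-1}\}-\lambda$. This expression decreases in $\lambda$, so it is at most $u-z$.

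(ii) Keep one sensor at a fixed node of the cover, and cycle the other $b-1$ over the remaining $n^*-1$ nodes. This strategy has an anchor, and its worst-case loss is at most $(n^*-b)/(n^*-1)$. Use either Lemma~\ref{lem:balance} with this strategy or Theorem~\ref{thm:main}, whichever gives the smaller bound.
\end{proof}

Part (i) is strictly better than~\eqref{eq:old} whenever $e^{z-1}<1-b/n^*$.

\subsection{Unequal Regrets}

We next divide the total error $1/e$ unequally. For this, we replace~\eqref{eq:lp} by a logarithmic relaxation, whose dual solution is almost a best response to the rounded strategy.

\begin{theorem}\label{thm:tradeoff}
Fix $\epsilon_1>1/e^2$ and $\epsilon_2>0$ with $\epsilon_1+\epsilon_2>1/e$. For every instance of $\Gamma$, a profile with $R_1\le\epsilon_1$ and $R_2\le\epsilon_2$ can be computed in polynomial time. The degree of the polynomial may depend on $\epsilon_1$ and $\epsilon_2$.
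\end{theorem}
\begin{proof}
The assumptions allow us to fix a rational $\tau\in(0,1-1/e)$ with $(1-\tau)/e<\epsilon_1$ and $\tau/e<\epsilon_2$. Instances with bounded $b$ can be solved exactly. It thus suffices to achieve, for $b\ge2$,
\begin{equation}\label{eq:goal}
R_1\le\frac{1-\tau}e+\frac4b,\qquad R_2\le\frac\tau e+\frac9b .
\end{equation}

Compute rationals $\ell_c$ with $\ln w_c-1/b\le\ell_c\le\ln w_c$. Let $\rho$ and $q$ now denote optimal solutions of the dual pair of linear programs
\[
\zeta'=\min_{\rho\ge0,\ \rho(\V)=b}\max_c\big(1+\ell_c-\rho(N_c)\big)
=\max_q\Big(\sum_cq_c(1+\ell_c)-b\max_vq(E_v)\Big),
\]
where $q$ ranges over distributions on $\E$. Put $\nu=\max\{0,\zeta'\}\in[0,1]$. Since $1+\ell_c\le w_c\le1$, every placement satisfies $L(V,q)\ge\sum_cq_cw_c-q(E_V)\ge\zeta'$. Hence $L(V,q)\ge\nu$.

Place one sensor at an arbitrary fixed node $v_0$, and draw the other $b-1$ independently from $\rho/b$. Let $\sigma_1$ be the corresponding strategy from Lemma~\ref{lem:support}, and put $U=\bar L(\sigma_1)$. Any $c^0\in E_{v_0}$ is an anchor. With $d_c=1+\ell_c-\nu\le1$, we have $\rho(N_c)\ge d_c$, and so
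\[
U\le\max_cw_ce^{-(1-1/b)d_c}\le e^{\nu-1+2/b}\le e^{\nu-1}+4/b .
\]

We next arrange that $L(\sigma_1,q)\ge U-5/b$. If $\zeta'<0$, replace $q$ by a pure best response to $\sigma_1$, which preserves $L(V,q)\ge\nu=0$. If $\zeta'\ge0$, the dual objective and $\ell_c\le0$ give $q(E_{v_0})\le1/b$. By complementary slackness, $\rho(N_c)=d_c\in[0,1]$ on the support of $q$. For $c$ in that support and outside $E_{v_0}$,
\[
L(\sigma_1,c)=w_c(1-d_c/b)^{b-1}\stackrel{(*)}{\ge}w_ce^{-d_c}\ge e^{\nu-1},
\]
where $(*)$ follows from $-\ln(1-d_c/b)\le d_c/(b-d_c)\le d_c/(b-1)$. Thus $L(\sigma_1,q)\ge e^{\nu-1}-1/b\ge U-5/b$.

Let $\sigma_2$ play $q$ with probability $\theta=1-\tau(1-\nu)$ and $c^0$ otherwise. The bounds above give
\[
R_1\le\theta(e^{\nu-1}-\nu)+4/b,\qquad R_2\le(1-\theta)e^{\nu-1}+9/b .
\]
Since $(1-\nu)e^\nu\le1$, the second inequality in~\eqref{eq:goal} follows. For the first, $\tau\le1-1/e$ implies $\theta\le(1-\tau)(1+(e-1)\nu)$. Moreover, $e^\nu\le1+\nu+(e-2)\nu^2$ on $[0,1]$, so
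\[
e^\nu-e\nu\le(1-\nu)\big(1-(e-2)\nu\big)\le e^{-(e-1)\nu}\le\frac1{1+(e-1)\nu}.
\]
Multiplying these two estimates yields $\theta(e^{\nu-1}-\nu)\le(1-\tau)/e$.
\end{proof}

\section{Optimality of the Guarantees}\label{sec:hard}

We use the following gap form of Feige's theorem~\cite[Theorem~5.3 and its proof]{Feige98}. For every fixed $\eta\in(0,1)$, given a finite set $X$, a family $\mathcal F$ of subsets of $X$, and an integer $k$, it is NP-hard to distinguish between two cases:
\begin{itemize}
\item[(Y)] at most $k$ members of $\mathcal F$ suffice to cover $X$;
\item[(N)] any $k$ or fewer members leave at least a fraction $(1-\eta)/e$ of $X$ uncovered.
\end{itemize}

Fix rationals $x,y,r$ with $0<x<1$, $y\ge x$, and $0<r\le1$. Let $\mathcal G(x,y,r)$ be the class of instances with
\[
b/n^*=x,\qquad b/m^*=y,\qquad w_{\min}=r,
\]
each supplied with a minimum set cover and a maximum set packing. On this class, the quantities in Proposition~\ref{prop:cover} are the constants $z=r\max\{0,1-y\}$ and $u=\min\{1-x,e^{z-1}\}$.

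\begin{theorem}\label{thm:hard}
If $u>z$, then for every fixed $\delta\in(0,(u-z)/2)$ it is NP-hard to distinguish instances of $\mathcal G(x,y,r)$ with $L^*\le z+\delta$ from those with $L^*\ge u-\delta$.
\end{theorem}
\begin{proof}
Take an instance $(X,\mathcal F,k)$ with $\eta=\delta/2$. We may make three assumptions. Firstly, $\mathcal F$ has a fractional cover of total weight at most $k$, since otherwise linear programming certifies case (N). Secondly, $|X|\ge k$, since otherwise (Y) holds. Thirdly, $k$ exceeds any prescribed constant, since otherwise enumeration decides the instance.

By the first assumption, for each $Z\subseteq X$ some member of $\mathcal F$ covers at least $|Z|/k$ elements of $Z$. Suppose that $j\le k$ members leave a fraction $\psi$ of $X$ uncovered. Adding $k-j$ members greedily leaves a fraction at most $\psi e^{-(k-j)/k}$. In case (N), therefore,
\begin{equation}\label{eq:partial}
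\psi\ge(1-\eta)e^{-j/k}.
\end{equation}
A bound of this type also appears in~\cite{FLT04}.

\emph{Parameters.} Fix an integer $h\ge1$ with $2^{-h}\le\delta$, and then an integer $t\ge2$ with
\[
h\,\frac{1/x-1/y}{t-1}\le\delta\min\{1,1/y\}.
\]
Fix a positive integer $Q$ such that
\[
K=b/x,\qquad M=b/y,\qquad J=(K-M)/(t-1)
\]
are integers whenever $Q$ divides $b$. Let $b$ be the largest multiple of $Q$ not exceeding $(1-z)k$. For large $k$, we have $b\ge1$, $1-b/k\le z+\delta$, and $2/k\le\delta/2$. The choice of $t$ gives $hJ\le\delta\min\{b,M\}$. Put $I=M-J>0$, so that $K=I+tJ$.

\emph{Components.} Introduce $I$ single labels and $J$ disjoint blocks of $2t-1$ further labels each. The \emph{light} components have criticality $r$. They are the singletons of the single labels and all $t$-element subsets of each block. A set of labels meets every light component exactly when it contains all single labels and at least $t$ labels of each block. Fix such a set $\{a_1,\dots,a_K\}$ of the minimum size $K$. The \emph{heavy} components have criticality $1$ and form the set $X\times[K]$, where $[K]=\{1,\dots,K\}$.

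\emph{Nodes.} There are three kinds of nodes.
\begin{itemize}
\item For each $S\in\mathcal F$ and each label $a$, a \emph{set node} $(S,a)$ monitors $S\times[K]$ and the light components containing $a$.
\item For each $i\in[K]$, a \emph{row node} monitors $X\times\{i\}$ and the light components containing $a_i$.
\item For every two heavy components, a \emph{pair node} monitors just these two.
\end{itemize}
Since $t$ is constant, the instance has polynomial size.

The row nodes form a set cover. Each node carries at most one label, so no smaller set cover exists, and $n^*=K$. The $I$ singletons and one component from each block form a set packing. A heavy component shares a node with every other component, and any two components of one block share a label. Hence this packing is maximum, and $m^*=I+J=M$. The instance thus belongs to $\mathcal G(x,y,r)$.

\emph{Case (Y).} List $k$ sets covering $X$, with repetition if necessary, and choose $b$ entries uniformly without replacement. Also choose $b$ labels as follows. Draw $h$ independent uniform labels from each block, take a uniformly random set of $\min\{I,b-hJ\}$ single labels, and fill any remaining positions arbitrarily. Match the sets with the labels, and place sensors at the resulting set nodes.

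The expected loss at a heavy component is at most $1-b/k\le z+\delta$. At a block component it is at most $2^{-h}\le\delta$. At a singleton it is at most
\[
r\max\Big\{0,\,1-\frac{b-hJ}M\Big\}\le z+\delta .
\]
Thus $L^*\le z+\delta$.

\emph{Case (N).} Let P2 attack a uniformly random heavy component. Consider a placement with $j\le b\le k$ set nodes. It has at most $b-j$ row nodes, and its pair nodes monitor at most a fraction $2b/(|X|K)\le2/k$ of the heavy components. By~\eqref{eq:partial}, its expected loss is at least
\[
(1-\eta)\,g(j)-\frac2k,\qquad\text{where } g(j)=e^{-j/k}\Big(1-\frac{b-j}K\Big).
\]
The function $\ln g$ is concave on $[0,b]$, so $g$ is smallest at an endpoint. We have $g(0)=1-x$ and $g(b)=e^{-b/k}\ge e^{z-1}$. Hence $L^*\ge(1-\eta)u-2/k\ge u-\delta$.
\end{proof}

\begin{corollary}\label{cor:hard}
Unless $\mathrm P=\mathrm{NP}$, none of the following tasks has a polynomial-time algorithm.
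\begin{itemize}
\item[(i)] For fixed $\gamma<u-z$, find a profile with duality gap at most $\gamma$ in every instance of $\mathcal G(x,y,r)$.
\item[(ii)] For fixed $\epsilon_1,\epsilon_2\ge0$ with $\epsilon_1+\epsilon_2<1/e$, find a profile with $R_1\le\epsilon_1$ and $R_2\le\epsilon_2$. This includes finding an $\epsilon$-NE for fixed $\epsilon<1/(2e)$. The claim holds even if an optimal cover and packing are supplied and we impose either one of two restrictions: equal criticality levels, or $n^*=m^*$.
\item[(iii)] For fixed $z_0\in(0,1)$ and $\gamma<e^{z_0-1}$, find $\sigma_1$ with $\bar L(\sigma_1)\le\gamma$ in every instance with $L^*\le z_0$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) We may assume $\gamma\ge0$. Given such a profile, we can compute $\bar L(\sigma_1)$, and~\eqref{eq:interval} places $L^*$ in $[\bar L(\sigma_1)-\gamma,\bar L(\sigma_1)]$. This separates the two cases of Theorem~\ref{thm:hard} when $2\delta<u-z-\gamma$.

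(ii) Apply (i) with $\gamma=\epsilon_1+\epsilon_2$. In $\mathcal G(1/2,1,1)$, all criticality levels are equal and $u-z=1/e$. In $\mathcal G(1/2,1/2,r)$, we have $n^*=m^*$, and $u-z\to1/e$ as $r\to0$.

(iii) Choose a rational $z\in(0,z_0)$ with $e^{z-1}>\gamma$. Take $r=1$, $y=1-z$, and a rational $x\in(0,1-e^{z-1})$. Then $x<y$ and $u=e^{z-1}>z$. For small $\delta$, the first case of Theorem~\ref{thm:hard} has $L^*\le z_0$ and the second has $L^*>\gamma$. We separate them by running the algorithm for its time bound and testing whether it has returned a strategy with $\bar L(\sigma_1)\le\gamma$.
\end{proof}

Thus, assuming $\mathrm P\ne\mathrm{NP}$, both bounds of Theorem~\ref{thm:main} are best possible, and so is the sum $1/e$ in Theorem~\ref{thm:tradeoff}. Proposition~\ref{prop:cover}(i) gives the smallest duality gap that can be guaranteed in polynomial time on each class $\mathcal G(x,y,r)$.

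When $b\ge m^*$, we also obtain the threshold for $\epsilon$-NE on each class. Here $z=0$, and~\eqref{eq:old} gives $\epsilon=1-x$. Proposition~\ref{prop:cover}(ii), together with exact solution for bounded $b$, achieves every fixed $\epsilon>\frac12\min\{1-x,1/e\}$. Corollary~\ref{cor:hard}(i) rules out every fixed $\epsilon$ below this number.

\section{Conclusion}\label{sec:conclusion}

We showed that a $1/(2e)$-NE of the network monitoring game can be computed in polynomial time, with a monitoring strategy whose worst-case loss is at most $e^{L^*-1}$. Unless $\mathrm P=\mathrm{NP}$, neither bound can be lowered by a constant. Under the same assumption, we determined the best duality gap obtainable from an optimal cover and packing, as a function of $b/n^*$, $b/m^*$, and $w_{\min}$.

Two questions remain open. Firstly, Theorem~\ref{thm:tradeoff} does not determine the achievable regret pairs when the operator's tolerance is below $1/e^2$. Secondly, on an individual class $\mathcal G(x,y,r)$ with $y<1$, our results only place the threshold for $\epsilon$-NE between $(u-z)/2$ and $\min\{u-z,1/(2e)\}$.

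\end{document}
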